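\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}

\title{Link prediction for a new node via graphon with node features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a node joins a network, its features are seen before any of its links. We ask how well these links can be predicted in the model of Su, Wong and Lee, where one latent label drives both a graphon and $p$ noisy features. For $n$ nodes and Gaussian noise of level $\sigma\le\sqrt p$, put $N=n\sigma/\sqrt p$. We determine the minimax excess risk, up to constant factors, whenever $N$ is at most polynomial in $p$. It is $(p/N)^{5/6}$ for $p\le N\le p^7$, and the exponent of $N$ then passes through the infinite sequence $7/8, 9/10,\dots$. Next, suppose that nodes with similar connection patterns have similar mean features. Unless $\sigma$ is very small, a polynomial-time method that smooths the features over the network then attains the optimal rate $p/N$. Every method that treats the columns of the adjacency matrix separately remains at the slower rate.
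\end{abstract}

\section{Introduction}

In the graphon model, each node of a network has an unobserved label $u_i$, and nodes $i$ and $j$ are linked with probability $w(u_i,u_j)$. \citet{swl} added node features to this model by letting the same label generate a vector $X_i=f(u_i)+e_i\in\R^p$. Their method, FANS, uses the features to help estimate the link probabilities among the observed nodes. It does well in experiments, although the rate they prove is no faster than the one available without features.

Their paper contains a second problem, which it uses only as a tuning device. To cross-validate, they withhold all the links of a node, find the training node with the closest features, and copy that node's estimated row. Predicting the links of a node that has none yet, often called \emph{cold start}, is of interest in its own right. It is also a task for which features are indispensable, since without them all newcomers look alike. Copying one neighbor will not be optimal in general, because it does not average over the labels that are compatible with a noisy feature vector \citep[cf.][]{cover}.

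We therefore ask: \emph{how accurately can the links of a new node be predicted, and does it help that the training data form a network?} The second half of the question is not vacuous. To predict a link to node $j$, one could regress the $j$-th column of the adjacency matrix on the features and ignore all other edges. We answer both halves with upper and lower bounds that match up to constants.

Section~\ref{sec:back} sets up the problem and reviews earlier work. Section~\ref{sec:method} describes our method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendix.

\section{Background}\label{sec:back}

We write $A_{i\cdot}$ and $A_{\cdot j}$ for the rows and columns of a matrix $A$, and $w_u=w(u,\cdot)$ for a graphon slice. Inner products of slices are taken in $L^2[0,1]$, and $\phi$ is the standard normal density on $\R^p$.

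\subsection{Graphon, features, and a new node}

Let $w:[0,1]^2\to[0,1]$ be symmetric and let $f:[0,1]\to\R^p$. Nodes $0,1,\dots,n$ receive independent uniform labels $u_i\in[0,1]$. Given the labels, the variables
\[
A_{ij}=A_{ji}\sim\text{Bernoulli}(P_{ij})\quad(i<j),\qquad X_i\sim N(f(u_i),\sigma^2I_p)
\]
are independent, where $P_{ij}=w(u_i,u_j)$ and $A_{ii}=0$. The functions $w,f$ are unknown, and $\sigma>0$ is known. We observe $A=(A_{ij})_{1\le i,j\le n}$ and $X_1,\dots,X_n$. Node $0$ is the newcomer.

An oracle who knows $w$, $f$ and $u_1,\dots,u_n$ predicts $A_{0j}$ by $m_j(X_0)$, where
\begin{equation}\label{eq:oracle}
m_j(x)=\frac{\int_0^1 w(u,u_j)\,\phi\{(x-f(u))/\sigma\}\,du}{\int_0^1\phi\{(x-f(u))/\sigma\}\,du}.
\end{equation}
A \emph{predictor} is a list of functions $\hat m_1,\dots,\hat m_n$ computed from the observations. Its mean squared prediction error exceeds the oracle's by
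\[
\mathcal R(\hat m;w,f)=\frac1n\sum_{j=1}^n\E\{\hat m_j(X_0)-m_j(X_0)\}^2 .
\]
We call a predictor \emph{columnwise} if each $\hat m_j$ depends only on $X_1,\dots,X_n$ and $A_{\cdot j}$.

\subsection{Related work}

The theory of graphon estimation mostly concerns nodes whose links have been observed. \citet{glz} found the minimax rate for that problem, and \citet{zlz} introduced the node dissimilarity used by FANS and by us. Covariates are brought into graphon or matrix estimation by \citet{cow}, \citet{yu} and \citet{acy}. A recent preprint \citep{cold} studies minimax limits for cold start in a low-rank setting.

Averaging features over a graph is known to reduce their noise; see \citet{bfj}, \citet{keriven} and \citet{lla}. In our problem the network is available during training but not for the test node, so it is privileged information in the sense of \citet{vv}. Modeling the predictors given the response and then inverting the model is the idea of inverse regression \citep{cook}.

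The features follow a Gaussian mixture whose mixing law lies on a curve, and the closest mathematical results concern such mixtures. For general mixing laws, \citet{sg} obtain nearly parametric rates with a factor of about $(\log n)^p$, and \citet{jpw} express the optimal rate through local entropy. For a bounded number of components, \citet{dwyz} use moment tensors to obtain the sharp squared Hellinger rate $p/n$. The model $f(u)+e$ itself is studied by \citet{ckkl}, with constants depending on $p$, and by \citet{yp}. For a Lipschitz curve and fixed $\sigma$, the latter prove the total variation bound $p^7n^{-1/8}$, up to logarithms, for a diffusion estimator.

Our proofs borrow the passage from entropy to minimax risk from \citet{yb}. They also use Maurey's sampling argument \citep{pisier}. It was applied to the entropy of convex hulls by \citet{bp} and combined with local polynomial approximation by \citet{sx}.

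\subsection{Our contribution}

We find the minimax risk of cold-start prediction over the function classes of \citet{swl}, with no logarithmic gap. We also show that the network can improve this risk by a polynomial factor, and give a simple method that achieves the improvement. As a by-product we obtain the sharp rate for estimating the density of a noisy Lipschitz curve in high dimension. We know of no earlier sharp rate for either problem. The main new tool is an approximation that uses derivatives of different orders at different scales along the curve, together with a tree-shaped curve showing that it cannot be improved.

\section{Methodology}\label{sec:method}

\subsection{Network Assisted Feature Smoothing (NAFS)}

FANS uses the features to decide which rows of $A$ to average. We use $A$ to decide which features to average, and insert the averages into an empirical version of \eqref{eq:oracle}. Algorithm~\ref{alg} gives the details. Training takes $O(n^3+np)$ operations, and predicting all the links of a newcomer takes $O(n^2+np)$.

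\begin{algorithm}[ht]
\caption{The NAFS method}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input}: $A$, $X_1,\dots,X_n$, $\sigma$. Set $h=(\sigma^2/n)^{1/3}$.
\State Step 1: Compute $D(i,i')=\max_{k\ne i,i'}|\langle A_{i\cdot}-A_{i'\cdot},A_{k\cdot}\rangle|/n$.
\State Step 2: Greedily choose a maximal set of nodes, the centers, with pairwise $D>h$.
\State Step 3: Assign each node $i$ to a $D$-nearest center $i^\circ$. Let $\mathcal C_i$ be the resulting cluster of $i$.
\State Step 4: Put $\hat f_i=|\mathcal C_i|^{-1}\sum_{i'\in\mathcal C_i}X_{i'}$.
\State \textbf{Output}: $\displaystyle\hat m_j(x)=\frac{\sum_iA_{ij}\,\phi\{(x-\hat f_i)/\sigma\}}{\sum_i\phi\{(x-\hat f_i)/\sigma\}}$.
\end{algorithmic}
\end{algorithm}

We average over a partition, whereas FANS gives each node its own neighborhood. With a partition, the first-order biases of the $\hat f_i$ cancel exactly within each cluster.

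\subsection{What the dissimilarity measures}

The population version of $D$ is the pseudometric
\[
d_*(u,u')=\sup_{v\in[0,1]}|\langle w_u-w_{u'},w_v\rangle| .
\]
Taking $v=u$ and $v=u'$, as in \citet{zlz}, gives
\begin{equation}\label{eq:dstar}
\|w_u-w_{u'}\|^2\le2d_*(u,u').
\end{equation}
If the slices span a finite-dimensional space, then $d_*$ is equivalent to their $L^2$ distance, since both come from norms on that space.

\section{Theoretical Results}\label{sec:theory}

Fix $L\ge1$, $M,\Lambda>0$, $\delta\in(0,1/2]$ and an integer $\kappa\ge1$. The positive constants $c,C,p_0$, and those implicit in $\asymp$, depend only on these five numbers. The first definition gives the classes of \citet{swl}, with a fixed minimal length of the pieces.

\begin{definition}[Piecewise Lipschitz families]
A graphon $w$ is in $\mathcal W$ if $[0,1]$ can be partitioned into intervals of length at least $\delta$ such that $|w(u,v)-w(u',v')|\le L(|u-u'|+|v-v'|)$ on each product of two intervals. A function $f$ is in $\mathcal F$ if $\|f(u)\|^2\le Mp$ for all $u$ and, for some such partition, every coordinate of $f$ is $L$-Lipschitz on each interval.
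\end{definition}

\begin{definition}[Features resolved by the network]
The class $\mathcal G$ consists of the pairs $(w,f)\in\mathcal W\times\mathcal F$ with $\|f(u)-f(u')\|\le\Lambda\sqrt p\,d_*(u,u')$ for all $u,u'$.
\end{definition}

In $\mathcal G$, close slices force close mean features. This is the converse of the property that makes features useful to FANS, and it does not require $f$ to be injective. For example, $w(u,v)=(u+v)/2$ has $d_*(u,u')=3|u-u'|/8$, so it resolves every continuous $f\in\mathcal F$ once $\Lambda\ge8L/3$.

Define
\[
K=\frac{\sqrt p}{\sigma},\qquad N=\frac nK,\qquad
\psi=1\wedge\min_{r=1,2,\dots}\left(\frac{p^{\,r^2+r+3}}{N^{2r+3}}\right)^{1/(2r+4)}.
\]
The feature curve has length at most $CK$ in units of the noise, so $N$ is the number of nodes per unit of length. We work in the regime
\begin{equation}\label{eq:regime}
\sigma\le\sqrt p,\qquad p\ge p_0,\qquad N\le p^\kappa .
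\end{equation}

\begin{theorem}[Minimax risk]\label{thm:main}
Under \eqref{eq:regime},
\[
\inf_{\hat m}\ \sup_{(w,f)\in\mathcal W\times\mathcal F}\mathcal R(\hat m;w,f)\asymp\psi .
\]
A columnwise predictor attains the upper bound. The lower bound holds for a single known two-block graphon.
\end{theorem}

The $r$-th term in $\psi$ is the smallest when $p^{r^2+3r-3}\le N\le p^{r^2+5r+1}$. The first phases are these.
\begin{center}
\begin{tabular}{c|cccc}
range of $N$&$N\le p$&$[p,p^7]$&$[p^7,p^{15}]$&$[p^{15},p^{25}]$\\\hline
$\psi$&$1$&$(p/N)^{5/6}$&$p^{9/8}N^{-7/8}$&$p^{3/2}N^{-9/10}$
\end{tabular}
\end{center}
In particular, within \eqref{eq:regime}, the minimax risk tends to zero if and only if $n\sigma/p^{3/2}\to\infty$.

Informally, the exponents arise as follows. Describing a unit length of curve by $J$ points costs $Jp$ parameters. Matching local means leaves an error $J^{-2}$, which random sampling reduces to $J^{-5/2}$. Balancing $J^{-5}$ against $Jp/N$ gives the exponent $5/6$. Once $J>p$, the same budget also pays for a covariance matrix on each run of $p$ points. Once $J>p^2$, it pays for a third-order tensor on each run of $p^2$ points, and so on. Each new order starts a new phase.

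\begin{theorem}[Gain from the network]\label{thm:gain}
\leavevmode
\begin{itemize}
\item[(a)] If $n\ge3$ and $n^{-1/4}\log n\le\sigma\le\sqrt p$, then NAFS satisfies $\sup_{\mathcal G}\mathcal R\le C\min(1,p/N)$. No other condition on $p$ is needed.
\item[(b)] Under \eqref{eq:regime}, every predictor has $\sup_{\mathcal G}\mathcal R\ge c\min(1,p/N)$, even if it is given $w$ and $u_1,\dots,u_n$.
\item[(c)] Under \eqref{eq:regime}, every columnwise predictor has $\sup_{\mathcal G}\mathcal R\ge c\psi$.
\end{itemize}
\end{theorem}

On $\mathcal G$, then, the network is worth as much as the latent labels themselves. By (c), the gain in predicting a link to $j$ must come from edges that do not touch $j$. For instance, with $\sigma=1$ and $p=n^{1/3}$, NAFS has worst-case risk of order $n^{-1/2}$, against $n^{-5/12}$ for the best columnwise predictor.

\begin{corollary}[Density of a noisy curve]\label{cor}
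Under \eqref{eq:regime}, the minimax squared Hellinger risk over $f\in\mathcal F$ for estimating the density of $X_0$ from $X_1,\dots,X_n$ is of order $\psi$.
\end{corollary}

For fixed $\sigma$, this gives a total variation error of order at most $(p^{3/2}/n)^{5/12}$.

\section{Discussion}\label{sec:disc}

\citet{swl} obtained no gain in rate from combining links and features among the observed nodes. For a new node, the way the two are combined changes the rate.

Our results are theoretical, and they use Gaussian noise of known variance. The predictor behind Theorem~\ref{thm:main}, unlike NAFS, is not computationally efficient. The worst-case excess risk grows as $\sigma$ decreases, because the oracle can then exploit finer differences between distant labels whose features nearly coincide. We have not determined the rates when such near-coincidences are excluded, or when the network is sparse.

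\appendix
\section{Proof of Theorem~\ref{thm:main}}

In both appendices we divide the features by $\sigma$. Then $X_i=F(u_i)+\zeta_i$ with $\zeta_i\sim N(0,I_p)$. The function $F=f/\sigma$ is $LK$-Lipschitz on each piece, $\|F\|\le\sqrt MK$, and $K\ge1$.

For $J\ge1$ define
\[
\eps(J)^2=J^{-5}\prod_{i\ge1}\min(1,p^i/J)^2=\min_{r\ge1}p^{r(r-1)}J^{-2r-3}.
\]
Then $\eps(1)=1$ and
\begin{equation}\label{eq:doubling}
t^{-C}\eps(J)\le\eps(tJ)\le\eps(J)\qquad(t\ge1,\ tJ\le p^{\kappa+1}).
\end{equation}
If $N>p$, the equation $N\eps(J)^2=Jp$ has the root $J_*=\min_r(Np^{r(r-1)-1})^{1/(2r+4)}$, and $J_*p/N=\psi$. Put $J_0=\lceil J_*\rceil$ in this case. If $N\le p$, then $\psi=1$ and we put $J_0=1$. In both cases $J_0\le p^\kappa$ and
\begin{equation}\label{eq:J0}
\eps(J_0)^2\asymp\psi,\qquad n\eps(J_0)^2\le KJ_0p,\qquad\min(1,KJ_0p/n)\le2\psi .
\end{equation}

Let $\mathcal Q$ be the set of laws of $(F(U)+\zeta,Y)$, where $f\in\mathcal F$, $U$ is uniform, $Y\in\{0,1\}$, and $\zeta\sim N(0,I_p)$ is independent of $(U,Y)$. Both bounds rest on the existence of a single law $\bar Q$ of $n$ pairs with
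\begin{equation}\label{eq:key}
\sup_{Q\in\mathcal Q}\KL(Q^{\otimes n}\|\bar Q)\le CKJ_0p .
\end{equation}

\subsection{Upper bound}

Assume \eqref{eq:key} for the moment. Given $u_j$, the $n$ pairs $(X_i,A_{ij})$, $i\in\{0,\dots,n\}\setminus\{j\}$, are independent with a common law $Q\in\mathcal Q$, whose regression function is $m_j$. For $0\le t<n$, let $\hat Q_t$ be the conditional law under $\bar Q$ of pair $t+1$ given the first $t$ pairs, evaluated at the first $t$ training pairs. Put
\[
\hat m_j(x)=\frac1n\sum_{t=0}^{n-1}\hat Q_t(Y=1\mid X=x).
\]
This predictor is columnwise. By convexity, Pinsker's inequality and the chain rule,
\[
2\,\E[\{\hat m_j(X_0)-m_j(X_0)\}^2\mid u_j]\le\frac1n\sum_t\E[\KL(Q\|\hat Q_t)\mid u_j]=\frac1n\KL(Q^{\otimes n}\|\bar Q).
\]
The risk is also at most $1$, so \eqref{eq:J0} bounds it by $C\psi$.

To prove \eqref{eq:key} we need three lemmas. Write $G(z)=\phi(\cdot-z)$ and $G(\mu)=\int G\,d\mu$. For $y\in\R^p$ define the Hilbert norm $\|g\|_y^2=\int g^2/G(y)$.

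\begin{lemma}\label{lem:smooth}
(i) The map $G$ is smooth for $\|\cdot\|_y$, and
\[
\|D^kG(z)[v_1,\dots,v_k]\|_y\le C_ke^{\|z-y\|^2}\|v_1\|\cdots\|v_k\|,
\]
where $C_k$ depends only on $k$. (ii) If a probability measure $\mu$ has mean $y$ and is supported within distance $1$ of $y$, then $G(\mu)\ge e^{-1/2}G(y)$.
\end{lemma}

\begin{proof}
Take $y=0$. The inner product of $G(z)$ and $G(z')$ is the entire function $e^{\langle z,z'\rangle}$, which gives smoothness. We have $\phi(x-z)^2/\phi(x)=e^{\|z\|^2}\phi(x-2z)$. Hence, for a unit vector $v$,
\[
\|D^kG(z)[v,\dots,v]\|_0^2=e^{\|z\|^2}\,\E\,\mathrm{He}_k(Z+\langle v,z\rangle)^2\le C_ke^{2\|z\|^2},
\]
where $Z\sim N(0,1)$ and $\mathrm{He}_k$ is the Hermite polynomial. Polarization gives (i). Part (ii) is Jensen's inequality applied to $G(\mu)(x)/\phi(x)=\int e^{\langle x,z\rangle-\|z\|^2/2}d\mu(z)$.
\end{proof}

\begin{lemma}\label{lem:entropy}
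Let $\mathcal S$ be the set of all $G(\mu)$, where $\mu$ is a probability measure on some curve of length at most $1$ in the closed unit ball. For each integer $1\le J\le p^\kappa$, the set $\mathcal S$ is covered by $e^{CJp}$ balls of radius $C\eps(J)$ in $\|\cdot\|_0$.
\end{lemma}

\begin{proof}
Choose $1\le r\le\kappa$ with $p^{r-1}\le J\le p^r$, and put $\rho_l=p^{l-1}/J\le1$ for $1\le l\le r$. Then $\sqrt J\,\eps(J)=\rho_1\prod_{l=1}^r\rho_l$.

\emph{Step 1: anchors.} Parametrize the curve by a $1$-Lipschitz map $\gamma$ on $[0,1]$. Fix, once for all curves, a maximal $1/J$-separated subset of the unit ball. From it choose anchors $x_1,\dots,x_J$ with $\|x_a-\gamma(a/J)\|\le1/J$. Consecutive anchors are within $3/J$ of each other. By comparing volumes, there are at most $(3J)^p7^{Jp}\le e^{CJp}$ anchor sequences. Let $B_{a,l}$ be the ball of radius $3\rho_l$ about $x_a$. The balls $B_{a,1}$ cover the curve.

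\emph{Step 2: derivatives at several scales.} For each $l\le r$, cut $\{1,\dots,J\}$ into $\lceil J/p^{l-1}\rceil$ runs of at most $p^{l-1}$ consecutive indices. Let $x_{a,l}$ be the first anchor in the run containing $a$. Then $x_{a,l}\in B_{a,l}$ and $x_{a,1}=x_a$. Let $V$ be the span, over all $a$ and $l$, of the partial derivatives of $G$ of orders $0,\dots,l$ at $x_{a,l}$. We have
\[
\dim V\le\sum_{l\le r}\lceil J/p^{l-1}\rceil(p+1)^l\le CJp .
\]
Let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $R=\Pi G$. Since $D^lR(x_{a,l})=0$,
\[
\sup_{B_{a,l}}\|D^lR\|\le6\rho_l\sup_{B_{a,l}}\|D^{l+1}R\| .
\]
The balls increase with $l$, and Lemma~\ref{lem:smooth} gives $\|D^{r+1}R\|\le C$ on $B_{a,r}$. Applying the display for $l=r,\dots,1$, and then using $R(x_a)=0$, we get
\begin{equation}\label{eq:resid}
\sup_{B_{a,1}}\|R\|_0\le C\rho_1\prod_{l\le r}\rho_l=C\sqrt J\,\eps(J).
\end{equation}

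\emph{Step 3: sampling.} By the inequality of \citet{kellogg}, a real polynomial $T$ of degree at most $k$ satisfies $\sup\|\nabla T\|\le k^2\sup|T|$ on the Euclidean unit ball, in any dimension. Take $k=r+1$, and let $\mathcal N$ be a $1/(2k^2)$-net of the ball with $|\mathcal N|\le C^p$. Then $\sup|T|\le2\max_{\mathcal N}|T|$. By the Hahn--Banach theorem, every probability measure on the ball shares its moments up to order $k$ with a signed measure on $\mathcal N$ of total variation norm at most $2$. (This is the usual norming set argument.)

Split $\mu$ among the balls $B_{a,1}$ and apply this fact in each. We obtain a signed measure $\nu$ of norm at most $2$ on $\mathcal Y=\bigcup_a(x_a+3\rho_1\mathcal N)$. Taylor's theorem gives
\[
\|G(\mu)-G(\nu)\|_0\le C\rho_1^{r+2}\le C\eps(J).
\]
Now $\Pi G(\nu)$ is a convex combination of the vectors $\pm2R(y)$, $y\in\mathcal Y$. Draw $J$ of them independently according to its weights. By \eqref{eq:resid}, their average has mean squared distance at most $C\eps(J)^2$ from $\Pi G(\nu)$, so some draw is this close. Given the anchors, there are at most $\binom{2|\mathcal Y|+J}{J}\le e^{CJp}$ possible averages.

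Thus every element of $\mathcal S$ is within $C_1\eps(J)$ of one of $e^{CJp}$ fixed affine spaces, each of dimension at most $CJp$.

\emph{Step 4: iteration.} Let $\Gamma(J)$ be the covering number of $\mathcal S$ at radius $2C_1\eps(J)$. As $\mathcal S$ is bounded, enlarging $C_1$ gives $\Gamma(1)=1$. For $J\ge2$, project each ball of the cover for $\lceil J/2\rceil$ onto each affine space of Step 3. By \eqref{eq:doubling}, each image is covered by $e^{CJp}$ balls of radius $C_1\eps(J)$. Doubling their radii covers $\mathcal S$. Hence $\Gamma(J)\le e^{CJp}\,\Gamma(\lceil J/2\rceil)$, and the exponents sum to at most $CJp$.
\end{proof}

\begin{lemma}\label{lem:kl}
For each integer $1\le J\le p^\kappa$ there is a list of at most $e^{CKJp}$ laws such that every $Q\in\mathcal Q$ has $\KL(Q\|Q')\le C\eps(J)^2$ for some $Q'$ in the list.
\end{lemma}

\begin{proof}
Write $\eps=\eps(J)$. Join the pieces of $F$ by segments. Its range then lies on a curve that starts at $0$ and has length at most $k=\lceil(L+2\sqrt M/\delta)K\rceil$. Cutting this curve into $k$ arcs of length at most $1$ gives
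\[
Q=\sum_{a\le k}\sum_{y\in\{0,1\}}\pi_{ay}\,G(\mu_{ay})\otimes\delta_y,
\]
where $\pi$ is a probability vector and $\mu_{ay}$ is a probability measure on arc $a$. We discretize the means, the centered measures and the weights.

Round the mean of $\mu_{ay}$ to a nearest point $z_{ay}$ of a fixed maximal $\eps$-separated subset of $\R^p$. In lexicographic order, each $z_{ay}$ is within $4$ of its predecessor, or of $0$ if it is the first. This leaves at most $(9/\eps)^{2kp}$ possibilities.

From each ball in Lemma~\ref{lem:entropy}, select an element of $\mathcal S$ whose mixing measure has mean zero, if there is one. Approximate the centered version of $\mu_{ay}$ by a selected measure, and translate that measure by $z_{ay}$ to get $\mu'_{ay}$. Lemma~\ref{lem:smooth}(i) gives $\|G(\mu_{ay})-G(\mu'_{ay})\|_{z_{ay}}\le C\eps$. Since $\KL$ is bounded by the chi-square divergence, Lemma~\ref{lem:smooth}(ii) gives $\KL(G(\mu_{ay})\|G(\mu'_{ay}))\le C\eps^2$.

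Take $\pi'_{ay}$ proportional to $\lceil2k\pi_{ay}/\eps^2\rceil$. Then $\pi\le(1+\eps^2)\pi'$, so $\KL(\pi\|\pi')\le\eps^2$, and there are at most $(9/\eps^2)^{2k}$ possibilities for $\pi'$.

By the log-sum inequality, the law $Q'$ built from $\pi'$ and $\mu'$ has $\KL(Q\|Q')\le C\eps^2$. The count follows because $\log(9/\eps)\le CJ$ by \eqref{eq:doubling}.
\end{proof}

Take $J=J_0$, and let $\bar Q$ be the average of $Q'^{\otimes n}$ over the list. Then $\KL(Q^{\otimes n}\|\bar Q)\le CKJ_0p+Cn\eps(J_0)^2$, and \eqref{eq:key} follows from \eqref{eq:J0}.

\subsection{Lower bound}\label{app:lower}

\emph{A family of tree-shaped curves.} Put $b=\lfloor p/(\kappa+3)\rfloor$ and reserve blocks $0,\dots,\kappa+2$ of $b$ coordinates each. Write $x^{(l)}$ for block $l$ of $x$. Let $v_{l,1},\dots,v_{l,b}$ be the real orthonormal Fourier basis of block $l$, whose entries are at most $\sqrt{2/b}$ in absolute value. Put $v_0=v_{0,1}$. Let $\alpha\in(0,1]$ be a small constant and $k=\lceil\alpha K\rceil$.

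The \emph{trunk} is the segment joining the roots $4(a-1)v_0$, $a=1,\dots,k$. From each root grows a tree of depth $s\le\kappa+1$. The root has $b_1\le b$ children, and every other inner vertex has $b$ children. The edge into an $i$-th child at depth $l$ is the vector $\ell_lv_{l,i}$, where $\ell_l=\alpha/(b_1b^{l-1})$. Each tree has $H=b_1b^{s-1}$ leaves, indexed by $\mathbf i=(i_1,\dots,i_s)$. We also allow $s=0$, in which case $H=1$ and the root is the leaf. To leaf $\mathbf i$ of tree $a$ we attach a \emph{twig}, the vector $\ell\theta_{a,\mathbf i}$. Here $0<\ell\le\alpha/H$, and $\theta_{a,\mathbf i}\in\{\pm b^{-1/2}\}^b$ lies in block $s+1$. The parameter $\theta$ thus consists of $kHb$ signs.

On $[1/2,1]$, let $F_\theta$ start at $0$ and traverse this figure in a fixed depth-first order, passing along every edge twice. It spends half of the time on the twigs, at constant speed. It spends the other half on the remaining edges, at constant speed, or at rest if there are none. For $u<1/2$ put $F_\theta(u)=\langle F_\theta(1-u),v_0\rangle v_0$, which does not depend on $\theta$.

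The figure has total length at most $C\alpha K$, and all unit directions have entries at most $C/\sqrt p$. So every coordinate of $f_\theta=\sigma F_\theta$ is $C\alpha$-Lipschitz on $[0,1]$ and vanishes at $1/2$. We fix $\alpha$ so small that
\begin{equation}\label{eq:member}
f_\theta\in\mathcal F\quad\text{and}\quad\|f_\theta(u)-f_\theta(u')\|\le\Lambda\sqrt p\,|u-u'|/8 .
\end{equation}

Let $q_\circ$ and $q_\theta$ be the densities of $X_0$ given $u_0<1/2$ and given $u_0\ge1/2$. Put
\[
\bar q_\theta=\frac{q_\circ+q_\theta}2,\qquad\eta_\theta=\frac{q_\theta}{q_\circ+q_\theta},\qquad\Delta=\frac{\ell\,\ell_1\cdots\ell_s}{\sqrt H}.
\]

\begin{lemma}\label{lem:pack}
There is a set $\Theta$ with $\log|\Theta|\ge cKHp$ such that, for distinct $\theta,\theta'\in\Theta$,
\[
\int(\eta_\theta-\eta_{\theta'})^2q_\circ\ge c\Delta^2\quad\text{and}\quad\int(\sqrt{\bar q_\theta}-\sqrt{\bar q_{\theta'}})^2\ge c\Delta^2 .
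\]
\end{lemma}

\begin{proof}
The Varshamov--Gilbert bound gives at least $2^{kHb/8}$ sign patterns at pairwise Hamming distance at least $kHb/8$. For two of them, define the tensors
\[
S_a=\frac{\ell\,\ell_1\cdots\ell_s}{H}\sum_{\mathbf i}v_{1,i_1}\otimes\dots\otimes v_{s,i_s}\otimes(\theta_{a,\mathbf i}-\theta'_{a,\mathbf i}).
\]
The summands are orthogonal. In Frobenius norm, therefore, $\|S_a\|\le2\Delta$ and $\sum_a\|S_a\|^2\ge k\Delta^2/2$. Write $x^\otimes=x^{(1)}\otimes\dots\otimes x^{(s+1)}$, and consider the test function
\[
g(x)=\sum_a\mathbf 1\{|\langle x,v_0\rangle-4(a-1)|<2\}\,\langle S_a,x^\otimes\rangle .
\]
The blocks of $\zeta$ are independent. Hence $(z+\zeta)^\otimes$ has mean $z^\otimes$ and is independent of $\langle\zeta,v_0\rangle$. On our figure, $z^\otimes$ vanishes off the twigs. Given $u_0\ge1/2$, each twig carries uniformly spread mass $1/(2kH)$. It follows that
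\[
\int g\,(q_\theta-q_{\theta'})=\frac1{4k}\sum_{a,a'}\Omega_{aa'}\langle S_a,S_{a'}\rangle,\qquad\Omega_{aa'}=\Pr\{|Z+4(a'-a)|<2\},
\]
with $Z\sim N(0,1)$. The matrix $\Omega$ is symmetric and nonnegative, with diagonal at least $3/4$ and row sums at most $1$. So $\Omega\succeq I/2$, and
\begin{equation}\label{eq:test}
\int g\,(q_\theta-q_{\theta'})\ge\Delta^2/16 .
\end{equation}

Under $q_\circ$, blocks $1,\dots,s+1$ are standard normal and independent of block $0$. The polynomial $\langle S_a,x^\otimes\rangle$ has degree $s+1$ and second moment $\|S_a\|^2$. Gaussian hypercontractivity bounds its fourth moment by $9^{s+1}\|S_a\|^4$, so $\int g^4q_\circ\le C\Delta^4$.

Let $\lambda_\theta=q_\theta/q_\circ$. Pairing $u$ with $1-u$ and using the joint convexity of $(x,y)\mapsto x^8/y^7$,
\[
\int\lambda_\theta^8q_\circ\le\sup_ue^{28\|F_\theta(u)-F_\theta(1-u)\|^2}\le C .
\]
H\"older's inequality now gives
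\begin{equation}\label{eq:holder}
\int g^2(1+\lambda_\theta)^2(1+\lambda_{\theta'})^2q_\circ\le C\Delta^2 .
\end{equation}
We have $q_\theta-q_{\theta'}=(\eta_\theta-\eta_{\theta'})(1+\lambda_\theta)(1+\lambda_{\theta'})q_\circ$. The first claim follows from \eqref{eq:test}, \eqref{eq:holder} and the Cauchy--Schwarz inequality. The second follows in the same way from $q_\theta-q_{\theta'}=2(\sqrt{\bar q_\theta}-\sqrt{\bar q_{\theta'}})(\sqrt{\bar q_\theta}+\sqrt{\bar q_{\theta'}})$.
\end{proof}

\emph{Reduction to testing.} Let $\iota$ be the indicator of $[1/2,1]$. We use two graphons in $\mathcal W$:
\[
w^{(0)}(u,v)=\frac{1+\iota(u)+\iota(v)}4,\qquad w^{(1)}(u,v)=\frac{u\,\iota(v)+v\,\iota(u)}2 .
\]
Draw $\theta$ uniformly from $\Theta$, fix $j$, and condition on $u_j=y\in[1/4,1/2)$. Then $m_j$ equals $(1+\eta_\theta)/4$ under $w^{(0)}$ and $y\eta_\theta/2$ under $w^{(1)}$. Both are known affine functions of $\eta_\theta$ with slope at least $1/8$. Also, $X_0$ has density at least $q_\circ/2$.

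Let $I_{j,y}$ be the conditional mutual information between $\theta$ and the data used by $\hat m_j$. Since $p\ge p_0$, we have $|\Theta|\ge16$. If $I_{j,y}\le\frac14\log|\Theta|$, Fano's inequality shows that every guess of $\theta$ fails with probability at least $1/2$. Apply this to the guess whose $m_j$ is nearest to $\hat m_j$ in $L^2(q_\circ)$, and use Lemma~\ref{lem:pack}. Averaging over $y$ and $j$ gives
\begin{equation}\label{eq:fano}
\sup_{j,y}I_{j,y}\le\tfrac14\log|\Theta|\quad\Longrightarrow\quad\max_\theta\mathcal R(\hat m;w,f_\theta)\ge c\Delta^2,\qquad w\in\{w^{(0)},w^{(1)}\}.
\end{equation}

\emph{End of the proof.} Take $w=w^{(0)}$. Given $u_j=y<1/2$, the law of $X_j$ does not depend on $\theta$, and $A$ depends on the labels only through the $\iota(u_i)$. All the data can therefore be simulated, without knowing $\theta$, from the pairs $(X_i,\iota(u_i))$, $i\ne j$. Given $\theta$, these pairs are independent with a common law in $\mathcal Q$. By \eqref{eq:key}, $I_{j,y}\le CKJ_0p$, with $C$ independent of $H$.

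The hypothesis of \eqref{eq:fano} thus holds if $H\ge C_2J_0$ for a large constant $C_2$. Let $s\ge1$ be minimal with $b^s\ge C_2J_0$, and put $b_1=\lceil C_2J_0/b^{s-1}\rceil$. For $p\ge p_0$ we have $s\le\kappa+1$ and $C_2J_0\le H\le2C_2J_0$. With $\ell=\alpha/H$, \eqref{eq:doubling} and \eqref{eq:J0} give
\[
\Delta^2=\alpha^{2s+2}H^{-5}\prod_{i=1}^{s-1}(b^i/H)^2\ge c\,\eps(H)^2\ge c\,\psi .
\]
This proves Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $Y=0$ in the upper bound. By convexity, $n^{-1}\sum_t\hat Q_t$ has Kullback--Leibler risk at most $CKJ_0p/n$. The squared Hellinger distance is at most $\min(2,\KL)$, so its risk is at most $C\psi$. For the lower bound, keep the last choice of $H$ and $\ell$. Bound the information in $X_1,\dots,X_n$ by \eqref{eq:key}, and apply Fano's inequality with the second claim of Lemma~\ref{lem:pack}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gain}}

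\subsection{Part (a)}

Put $\omega=Kh=(p/N)^{1/3}$. The risk is at most $1$, so we may assume that $\omega$ is below a small constant. Then $n$ is large, $h\le\omega$, and $nh^2\ge(\log n)^{4/3}$. Write $F_i=F(u_i)$ and $\hat F_i=\hat f_i/\sigma$, and define
\[
q=\int_0^1G(F(u))\,du,\quad q_j=\int_0^1w(u,u_j)G(F(u))\,du,\quad
\hat q=\frac1n\sum_iG(\hat F_i),\quad\hat q_j=\frac1n\sum_iA_{ij}G(\hat F_i).
\]
Then $(\hat m_j-m_j)q=(\hat q_j-q_j)-\hat m_j(\hat q-q)$ and $0\le\hat m_j\le1$. With $\|g\|_q^2=\int g^2/q$, this gives
\begin{equation}\label{eq:ratio}
\int(\hat m_j-m_j)^2q\le2\|\hat q_j-q_j\|_q^2+2\|\hat q-q\|_q^2 .
\end{equation}
Two lemmas prepare the bound on the right side. The first adapts the concentration argument of \citet{zlz}.

\begin{lemma}\label{lem:cluster}
There is an event $\mathcal E$, determined by $u_1,\dots,u_n$ and $A$, with $\Pr(\mathcal E^c)\le C/n$, on which the following hold.
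\begin{itemize}
\item[(i)] Every interval of length $t\ge h/(40L)$ contains between $nt/2$ and $2nt$ labels.
\item[(ii)] $\|A-P\|_{\rm op}\le C\sqrt n$.
\item[(iii)] For all $i$: $|\mathcal C_i|\ge cnh$, $d_*(u_i,u_{i^\circ})\le2h$, and $\|P_{i\cdot}-P_{i^\circ\cdot}\|^2\le5nh$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, (i) fails with probability at most $2e^{-cnh^2}$. Given the labels, $A-P$ is symmetric with independent bounded centered entries above the diagonal, and its diagonal is bounded. So (ii) fails with probability at most $4e^{-n}$ \citep[Section 4.4]{vershynin}. Hoeffding's inequality, applied given $(u_i,u_k)$, shows that with probability at least $1-Cn^2e^{-cnh^2}$, all $i\ne k$ satisfy
\[
|\langle A_{i\cdot},A_{k\cdot}\rangle/n-\langle w_{u_i},w_{u_k}\rangle|\le h/40,\qquad\|P_{i\cdot}-P_{k\cdot}\|^2/n\le\|w_{u_i}-w_{u_k}\|^2+h .
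\]
Let $\mathcal E$ be the intersection of these events.

By (i), every $v\in[0,1]$ has at least three labels within $h/(40L)$ in its own piece of $w$. Hence $|D(i,i')-d_*(u_i,u_{i'})|\le h/10$ for all $i,i'$. Maximality of the set of centers gives $D(i,i^\circ)\le h$. With \eqref{eq:dstar}, this proves the last two bounds in (iii).

Suppose that $d_*(u_i,u_o)\le h/4$ for a center $o$. Then $D(i,o)\le0.35h$, while every other center $o'$ has $D(i,o')>0.9h-0.25h-0.1h=0.55h$. So $i$ is assigned to $o$. Within a piece of $w$ we have $d_*(u,u')\le L|u-u'|$. By (i), the cluster of $o$ therefore has at least $nh/(8L)$ nodes.
\end{proof}

Cut each piece of $f$ into $\lceil LK\rceil$ equal intervals $I_a$. Their lengths are of order $1/K$, and $F(I_a)$ has diameter at most $1$. Let $z_a$ be the mean of $F$ on $I_a$, and write $\|\cdot\|_{(i)}=\|\cdot\|_{z_a}$ when $u_i\in I_a$.

\begin{lemma}\label{lem:local}
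For any functions $g_1,\dots,g_n$ we have $\|g_i\|_q^2\le CK\|g_i\|_{(i)}^2$. On $\mathcal E$ we also have
\[
\Big\|\frac1n\sum_ig_i\Big\|_q^2\le\frac Cn\sum_i\|g_i\|_{(i)}^2 .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth}(ii) gives $q\ge(c/K)\sum_aG(z_a)$, and the first claim follows. For the second, let $g^{(a)}=\sum_{i:u_i\in I_a}g_i$. The pointwise Cauchy--Schwarz inequality gives $\|\sum_ag^{(a)}\|_q^2\le CK\sum_a\|g^{(a)}\|_{z_a}^2$. Since $Kh$ is small, Lemma~\ref{lem:cluster}(i) shows that each $I_a$ contains at most $Cn/K$ labels. Hence $\|g^{(a)}\|_{z_a}^2\le(Cn/K)\sum_{i:u_i\in I_a}\|g_i\|_{(i)}^2$.
\end{proof}

We return to \eqref{eq:ratio}. Write $\hat F_i=\bar F_i+\xi_i$, where $\bar F_i$ and $\xi_i$ are the averages of $F_{i'}$ and $\zeta_{i'}$ over $i'\in\mathcal C_i$. Let $\E'$ denote expectation given the labels and $A$. The clusters depend only on $A$. Under this conditioning, therefore, $\xi_i\sim N(0,I_p/|\mathcal C_i|)$, independently across clusters. On $\mathcal E$, Lemma~\ref{lem:cluster}(iii) and the definition of $\mathcal G$ give
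\[
\|F_i-\bar F_i\|\le C\omega,\qquad\frac p{|\mathcal C_i|}\le\frac{Cp}{nh}=C\omega^2 .
\]
Expand $G$ about $\bar F_i$:
\[
G(\hat F_i)=G(F_i)+DG(\bar F_i)[\xi_i]-g_i+r_i,\qquad g_i=DG(\bar F_i)[F_i-\bar F_i].
\]
By Lemma~\ref{lem:smooth}(i), on $\mathcal E$,
\[
\|g_i\|_{(i)}\le C\omega,\qquad\|r_i\|_{(i)}\le C\big(\omega^2+\|\xi_i\|^2e^{2\|\xi_i\|^2}\big).
\]
Accordingly $\hat q_j-q_j=T_{1j}+T_{2j}-T_{3j}+T_{4j}$, with the following four terms.

\emph{Sampling error:} $T_{1j}=n^{-1}\sum_iA_{ij}G(F_i)-q_j$. Given $u_j$, the $n-1$ summands with $i\ne j$ are independent, with mean $q_j$ and squared norm at most $CK$. Since $\|q_j\|_q\le1$, we get $\E\|T_{1j}\|_q^2\le CK/n$.

\emph{Feature noise:} $T_{2j}=n^{-1}\sum_iA_{ij}DG(\bar F_i)[\xi_i]$. Under $\E'$ the contributions of different clusters $\mathcal C$ are independent and centered. On $\mathcal E$, the first claim of Lemma~\ref{lem:local} gives
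\[
\E'\|T_{2j}\|_q^2\le\sum_{\mathcal C}\frac{|\mathcal C|^2}{n^2}\cdot\frac{CKp}{|\mathcal C|}=\frac{CKp}n .
\]

\emph{First-order bias:} $T_{3j}=n^{-1}\sum_iA_{ij}g_i$. The $g_i$ sum to zero on each cluster, so
\[
T_{3j}=\frac1n\sum_i(A_{ij}-P_{ij})g_i+\frac1n\sum_i(P_{ij}-P_{i^\circ j})g_i .
\]
We bound the first sum through the operator norm, which requires no independence between $A$ and the $g_i$. We bound the second by Lemma~\ref{lem:local}. On $\mathcal E$ this gives
\[
\frac1n\sum_j\|T_{3j}\|_q^2\le\frac{2\|A-P\|_{\rm op}^2}{n^3}\sum_i\|g_i\|_q^2+\frac{C\omega^2}{n^2}\sum_i\|P_{i\cdot}-P_{i^\circ\cdot}\|^2\le\frac{CK\omega^2}n+C\omega^2h .
\]

\emph{Remainder:} $T_{4j}=n^{-1}\sum_iA_{ij}r_i$. On $\mathcal E$, as $\omega$ is small, $\E'\|\xi_i\|^8\le C\omega^8$ and $\E'e^{8\|\xi_i\|^2}\le C$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:local} give $\E'\|T_{4j}\|_q^2\le C\omega^4$.

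Since $h\le\omega\le1$, all four bounds are at most $C\omega^3=CKp/n$. The same argument applies to $\hat q-q$, with every $A_{ij}$ replaced by $1$ and the third term equal to zero. The event $\mathcal E^c$ adds at most $C/n$ to the risk. By \eqref{eq:ratio}, $\mathcal R\le Cp/N$.\qed

\subsection{Parts (b) and (c)}

We use $w^{(1)}$ and the curves $f_\theta$ of Appendix~\ref{app:lower}. For $u>u'$ and all $t$,
\[
w^{(1)}(u,t)-w^{(1)}(u',t)\ge(u-u')\iota(t)/2,\qquad w^{(1)}(1,t)\ge\iota(t)/2 .
\]
Hence $d_*(u,u')\ge|u-u'|/8$, and $(w^{(1)},f_\theta)\in\mathcal G$ by \eqref{eq:member}.

For (b), take $s=0$ and $\ell^2=\beta\min(1,p/N)$, with a small constant $\beta\le\alpha^2$. The joint law of the labels and $A$ does not depend on $\theta$, and $\|F_\theta-F_{\theta'}\|\le2\ell$ everywhere. Even with the labels revealed, $I_{j,y}\le2n\ell^2\le2\beta Kp$. For small $\beta$ this is at most $\frac14\log|\Theta|$, and \eqref{eq:fano} applies with $\Delta=\ell$.

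For (c), condition on $u_j=y<1/2$. The entry $A_{ij}$ then has success probability $y\,\iota(u_i)/2$. So the data of a columnwise $\hat m_j$ can be simulated from the pairs $(X_i,\iota(u_i))$, $i\ne j$, and \eqref{eq:key} gives $I_{j,y}\le CKJ_0p$. With $H$ and $\ell$ chosen as at the end of the proof of Theorem~\ref{thm:main}, \eqref{eq:fano} gives the lower bound $c\psi$.\qed

\end{document}
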